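# Tight f-Differential Privacy for Distributed Sums via Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffled randomized response is the basic protocol for summing bits privately. We give a closed-form $f$-differential privacy guarantee for it, expressed through the incomplete beta function and valid for all neighboring datasets whenever the noise variance $\sigma^2$ is at least 20. The guarantee equals the optimal trade-off function at every integer test threshold at least six below the mean number of flipped bits. It is within $35\sigma^{-3}$ of the optimum everywhere, whereas bounds based on clones have an error of order $\sigma^{-1}$. We also show that the all-zero dataset is a worst case at these thresholds and nowhere between them. The guarantee and its exactness extend to sums of real numbers, with no composition step.

## 1 Introduction

Differential privacy (Dwork et al., 2006) can be enforced by a trusted server or by each user separately. The first option requires trust, and the second costs accuracy. The shuffled model (Bittau et al., 2017; Cheu et al., 2019) lies between them: users randomize their data, and the analyst sees the messages in random order. In the protocol of Cheu et al., each of $n$ users flips a bit with probability $q=\lambda/(2n)$, so the analyst learns a count whose noise has variance $\sigma^2=nq(1-q)$.

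The framework of $f$-differential privacy (Dong et al., 2022) describes such a protocol by the errors of the best test between neighboring datasets. Chen & Long state that the protocol is $f$-DP with $f(\alpha)=1-F_\lambda(F_\lambda^{-1}(\alpha)+1)$, where $F_\lambda$ is the distribution function of $\mathrm{Bin}(n,q)$. This statement cannot hold for all $\alpha$, as Appendix C shows. The main difficulty in obtaining a tight bound is that the law of the noise depends on the other users' bits.

The privacy blanket (Balle et al., 2019) and the stronger clone reduction (Feldman et al., 2023) remove this dependence by giving the adversary side information. Wang et al. (2023) derive $f$-DP bounds from the clone reduction, and Su et al. (2025) optimize over decompositions of this kind. For our protocol, the side information loses a constant factor.

The exact guarantee can be evaluated numerically by enumerating the possible numbers of ones in the dataset, but its structure has remained unclear. The closest work is by Shvets (2026a; 2026b). The first paper gives Gaussian asymptotics and leaves the worst dataset at finite $n$ unidentified. The second studies the Poisson limit and shows that the all-zero dataset, the natural candidate, is not always worst.

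In this work, we show that the all-zero dataset does control all the others once its binomial noise is interpolated to real thresholds. This gives a closed-form guarantee that is exact at integer thresholds for finite $n$. Section 2 gives the definitions, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2 Preliminaries

Two datasets are *neighboring* if they differ in one user's record.

**Definition 2.1.** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal M(\mathbf x)\in E)\le e^\epsilon\,\mathbb P(\mathcal M(\mathbf x')\in E)+\delta$ for all neighboring $\mathbf x,\mathbf x'$ and all events $E$. We write $\delta^*(\epsilon)$ for the least such $\delta$.

**Definition 2.2** (Dong et al., 2022). The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. A mechanism is $f$-DP if $T(\mathcal M(\mathbf x),\mathcal M(\mathbf x'))\ge f$ for all neighboring $\mathbf x,\mathbf x'$.

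Dong et al. show that $(\epsilon,\delta)$-DP is equivalent to $f_{\epsilon,\delta}$-DP, where
$$f_{\epsilon,\delta}(\alpha)=\max\{0,\;1-\delta-e^\epsilon\alpha,\;e^{-\epsilon}(1-\delta-\alpha)\}.$$
The largest trade-off function that a mechanism satisfies is $f^*=\sup_{\epsilon\ge0}f_{\epsilon,\delta^*(\epsilon)}$. It is convex, and its graph is symmetric about the diagonal.

Throughout, $0<\lambda<n$ and
$$q=\frac{\lambda}{2n},\qquad p=1-q,\qquad t=p-q,\qquad \sigma^2=npq .$$

**Definition 2.3** (continuous binomial; see Ilienko, 2013). For an integer $m\ge1$ and real $x\in(-1,m)$, put
$$F(x)=\mathbb P\big(\mathrm{Beta}(x+1,m-x)>q\big),\qquad b(x)=\binom mx q^xp^{m-x}.$$
Set $F(x)=0$ for $x\le-1$ and $F(x)=1$ for $x\ge m$. At integers, $F$ is the distribution function of $\mathrm{Bin}(m,q)$.

Derivatives at corners are taken from the right.

## 3 Main Result

### 3.1 A Protocol for Boolean Sums: Privacy Analysis

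In the protocol $P^{0/1}_{n,\lambda}$, each user replaces their bit by a uniform bit with probability $\lambda/n$. Equivalently, the bit is flipped with probability $q$. The shuffled messages carry the same information as their sum.

We define the guarantee for a user who sends $r$ bits among $m$ bits sent by others, since Section 3.2 needs this generality.

**Definition 3.1.** Let $Y\sim\mathrm{Bin}(r,q)$, $Y'\sim\mathrm{Bin}(r,p)$ and $x_*=(m+1)q-6$. Put
$$\alpha_x=\mathbb EF(x-Y'),\qquad \beta_x=1-\mathbb EF(x-Y).$$
For $0\le x\le x_*$, put
$$e^{\epsilon_x}=\frac{\mathbb EF'(x-Y)}{\mathbb EF'(x-Y')},\qquad \delta_x=1-\beta_x-e^{\epsilon_x}\alpha_x .$$
Let $f^{(m,r)}$ be the supremum of $f_{r\log(p/q),\,0}$ and the functions $f_{\epsilon_x,\delta_x}$ for $0\le x\le x_*$.

For Boolean sums, $m=n-1$ and $r=1$. In terms of the regularized incomplete beta function,
$$\beta_x=I_q(x+1,n-x),\qquad \alpha_x=1-\beta_x-t\binom{n-1}{x}q^xp^{n-1-x},\qquad 0\le x\le\frac\lambda2-6 .$$

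**Theorem 1.** *Suppose $\sigma^2\ge20$, and let $f=f^{(n-1,1)}$.*

*(a) $P^{0/1}_{n,\lambda}$ is $f$-DP, and $f(\alpha_x)=\beta_x$ for $0\le x\le\lambda/2-6$.*

*(b) For every integer $0\le j\le\lambda/2-6$,*
$$f^*(\alpha_j)=f(\alpha_j)=\beta_j\qquad\text{and}\qquad\delta^*(\epsilon_j)=\delta_j .$$
*Both values are attained by the datasets $(0,0,\dots,0)$ and $(1,0,\dots,0)$.*

*(c) $0\le f^*(\alpha)-f(\alpha)\le35\,t\,\sigma^{-3}$ for all $\alpha\in[0,1]$.*

The hypothesis holds whenever $\lambda\ge80$. It also holds in the example $n=100$, $\lambda=58$ of Chen & Long. The next corollary shows that the guarantee remains accurate for arbitrarily small $\delta$.

**Corollary 3.2.** *In the setting of Theorem 1, fix $\delta\in[0,1]$. Let $\epsilon^*$ be the least $\epsilon\ge0$ for which the protocol is $(\epsilon,\delta)$-DP, and let $\hat\epsilon$ be the least $\epsilon\ge0$ with $f\ge f_{\epsilon,\delta}$. Then $0\le e^{-\epsilon^*}-e^{-\hat\epsilon}\le7t/\sigma^2$.*

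Let $T_0$ be the trade-off function for testing $(1,0,\dots,0)$ against $(0,\dots,0)$. It is the polygon with vertices $(\alpha_j,\beta_j)$, $-1\le j\le n$. This polygon cannot replace our smooth curve.

**Proposition 3.3.** *In the setting of Theorem 1, $f^*<T_0$ on $(\alpha_j,\alpha_{j+1})$ for every integer $0\le j\le\lambda/2-6$.*

The proofs appear in Appendix B.

### 3.2 A Protocol for Real Sums: Privacy Analysis

In $P^{\mathbb R}_{n,\lambda,r}$, each user independently encodes an input from $[0,1]$ as $r$ bits. Each bit is flipped with probability $q$, and all $nr$ bits are shuffled together. We allow any randomized encoder that maps $0$ to all zeros and $1$ to all ones. This includes the rounding encoder of Cheu et al. (2019) and the scalar Poisson binomial mechanism of Chen et al. (2022).

**Theorem 2.** *Let $m=(n-1)r$, suppose $(m+1)pq\ge20$, and let $f=f^{(m,r)}$. Then $P^{\mathbb R}_{n,\lambda,r}$ is $f$-DP, and $f(\alpha_x)=\beta_x$ for $0\le x\le x_*$. For every integer $0\le j\le x_*$,*
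$$f^*(\alpha_j)=\beta_j\qquad\text{and}\qquad\delta^*(\epsilon_j)=\delta_j,$$
*and both values are attained by $(0,0,\dots,0)$ and $(1,0,\dots,0)$.*

Chen & Long treat this protocol through an $r$-fold tensor product. Theorem 2 analyzes the single released count, and no analysis can improve it at the stated points.

## 4 Conclusion and Discussion

One explicit curve bounds the privacy loss of shuffled sums on every dataset, and it is attained at integer thresholds. We have not optimized the constants 20 and 6, and we make no claim for smaller variance. Some cutoff near the mean is needed, since the all-zero dataset need not be worst at $\epsilon=0$ (Shvets, 2026b). Between integer thresholds and near $\epsilon=0$, the Boolean optimum is determined only up to the errors in Theorem 1(c) and Corollary 3.2. Those two error estimates are proved only for $r=1$. Randomized response on larger alphabets is a natural next case.

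## References

J. Awan and S. Vadhan. Canonical noise distributions and private hypothesis tests. *Annals of Statistics*, 2023.

B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. *CRYPTO*, 2019.

A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. *SOSP*, 2017.

K. Chen and Q. Long. Distributed Gaussian differential privacy via shuffling.

W.-N. Chen, A. Özgür, and P. Kairouz. The Poisson binomial mechanism for unbiased federated learning with secure aggregation. *ICML*, 2022.

A. Cheu, A. Smith, J. Ullman, D. Zeber, and M. Zhilyaev. Distributed differential privacy via shuffling. *EUROCRYPT*, 2019.

J. N. Darroch. On the distribution of the number of successes in independent trials. *Annals of Mathematical Statistics*, 1964.

J. Dong, A. Roth, and W. J. Su. Gaussian differential privacy. *Journal of the Royal Statistical Society B*, 2022.

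C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

V. Feldman, A. McMillan, and K. Talwar. Stronger privacy amplification by shuffling for Rényi and approximate differential privacy. *SODA*, 2023. Corrected version: arXiv:2208.04591.

E. Hillion and O. Johnson. Discrete versions of the transport equation and the Shepp–Olkin conjecture. *Annals of Probability*, 2016.

A. Ilienko. Continuous counterparts of Poisson and binomial distributions and their properties. *Annales Univ. Sci. Budapest., Sect. Comp.*, 2013.

A. Shvets. Fixed-composition shuffle asymptotics in the full-support Gaussian regime. arXiv:2602.09029, 2026a.

A. Shvets. Minimax binary counting under shuffle privacy: Poisson limits and randomized-response optimality. arXiv:2603.10073, 2026b.

P. Su, H. Cheng, and P. Wang. Decomposition-based optimal bounds for privacy amplification via shuffling. arXiv:2504.07414, 2025.

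C. Wang, B. Su, J. Ye, R. Shokri, and W. J. Su. Unified enhancement of privacy bounds for mixture mechanisms via $f$-differential privacy. *NeurIPS*, 2023.

# Appendix

## A Facts on Bernoulli Sums

Let $(c_j)$ be the mass function of a sum of independent Bernoulli variables with parameters in $(0,1)$. Write $D_j(c)=c_j^2-c_{j-1}c_{j+1}$. We use the following known facts.

**(A1)** By Newton's inequalities, $D_j(c)>0$ on the support. Consequently, raising any of the parameters raises the sum in likelihood ratio order. By the Neyman–Pearson lemma, threshold tests between two such sums are optimal.

**(A2)** Every mode is within distance 1 of the mean (Darroch, 1964).

**(A3)** $c_{j+1}D_{j-1}(c)\le c_{j-1}D_j(c)$ (Hillion & Johnson, 2016, Theorem A.2; restated as equation (28) of arXiv:1503.01570).

**(A4)** A binomial median lies between the floor and the ceiling of the mean. By Fourier inversion, every atom of a binomial with variance $\sigma^2$ is at most $\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2u^2/\pi^2}du\le0.63/\sigma$.

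## B Proofs of Theorems 1 and 2

Assume $(m+1)pq\ge20$, and put
$$N=m+2,\qquad S=Npq\ge20,\qquad X=Nq-5 .$$
Then $X\ge15$ and $X\ge x_*+1$.

If $k$ of the other $m$ bits are ones, their reported sum $B$ is the independent sum $\mathrm{Bin}(k,p)+\mathrm{Bin}(m-k,q)$. Write $b_j$ and $F_k(j)$ for its mass and distribution functions. For $0\le j\le m$, put $R_j=F_k(j-1)/b_j$.

When $k\ge1$, let $c$ be the mass function obtained by deleting one $\mathrm{Ber}(p)$ summand, and $\tilde b$ the one obtained by replacing it with $\mathrm{Ber}(q)$. Thus
$$b_j=qc_j+pc_{j-1},\qquad \tilde b_j=pc_j+qc_{j-1}.$$

We compare $B$ with the continuous binomial. Claim B.3 makes the comparison in a window of length one near the mean. Claim B.2 lets us transfer it to the whole lower tail, which is done in Claim B.4.

Define
$$R(x)=\frac{F(x-1)}{b(x)},\qquad M(x)=\frac{b'(x)}{b(x)},\qquad \zeta(x)=\frac{px}{q(m+1-x)},\qquad \gamma(x)=\frac{F'(x)}{F'(x-1)} .$$
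The standard recurrences for the incomplete beta function give, for $0\le x<m$,
$$F(x)=F(x-1)+b(x),\qquad \mathbb P\big(\mathrm{Beta}(x+1,m+1-x)>q\big)=F(x-1)+p\,b(x). \tag{1}$$
For $1\le x<m$ we have $b(x-1)=\zeta(x)b(x)$, and hence $R(x)=\zeta(x)(1+R(x-1))$.

**Claim B.1.** *On $[0,X]$, the functions $R'$ and $M$ are positive, and $\gamma=1+(R+R'/M)^{-1}$ is decreasing. Moreover, $R\le\zeta$ on $[0,1]$, and $\gamma(x)\ge1/\zeta(x+1)$ for $0\le x\le X-1$.*

*Proof.* The beta integral gives
$$R(x)=x\int_q^1\Big(\frac uq\Big)^x\Big(\frac{1-u}p\Big)^{m-x}\frac{du}u .$$
The integrand is an increasing exponential in $x$, so $R$ is convex and $R'>0$. For $x\le1$, the bound $(u/q)^x/u\le1/q$ gives $R\le\zeta$.

The function $b$ is strictly log-concave, and $b(x+1)>b(x)$ for $0\le x\le X$. So $M$ is positive and decreasing there. The formula for $\gamma$, and its monotonicity, follow from $F'(x-1)=b\,(MR+R')$ and $F'(x)=F'(x-1)+bM$. Finally,
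$$b(x+1)=\int_x^{x+1}F'(y)\,dy\le\gamma(x)\int_x^{x+1}F'(y-1)\,dy=\gamma(x)b(x).\qquad\square$$

For $0\le j\le m+1$, define
$$\xi_j=(m+1)\frac{qb_{j-1}}{qb_{j-1}+pb_j}.$$
By (A1), these numbers increase from $0$ to $m+1$. For $j\le m$ we have $b_{j-1}/b_j=\zeta(\xi_j)$. Thus $\xi_j$ is the point where the continuous binomial has the same ratio of successive masses as $B$ has at $j$.

**Claim B.2.** *If $\xi_j\le X$, then $\xi_{j+1}\le\xi_j+1$ and $R_j\ge R(\xi_j)$.*

*Proof.* For $k=0$ we have $\xi_j=j$ and $R_j=R(j)$. Assume $k\ge1$.

Let $A$ be $B$ plus an independent $\mathrm{Ber}(q)$, with masses $a_j=pb_j+qb_{j-1}=q\tilde b_j+p\tilde b_{j-1}$. Given $A=j$, a $\mathrm{Ber}(q)$ summand equals one with probability $qb_{j-1}/a_j=\xi_j/(m+1)$. A $\mathrm{Ber}(p)$ summand does so with probability $p\tilde b_{j-1}/a_j$. When $j$ increases by one, these probabilities increase by
$$u_0=\frac{pq\,D_j(b)}{a_ja_{j+1}}\qquad\text{and}\qquad u_1=\frac{pq\,D_j(\tilde b)}{a_ja_{j+1}} .$$
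The conditional probabilities of all summands add up to $j$, so $(m+1-k)u_0+ku_1=1$. The first assertion therefore follows once $u_0\le u_1$. Expanding gives
$$D_j(\tilde b)-D_j(b)=t\,\big(D_j(c)-D_{j-1}(c)\big).$$
This is positive for $j=0$. For $j\ge1$, by (A3), it suffices to prove $c_{j+1}\ge c_{j-1}>0$.

Tilt $B$ by multiplying the odds of each summand by $z=b_{j-1}/b_j$. Then $j$ is a mode of the tilted law. The parameter $q$ becomes $\xi_j/(m+1)$, and the tilted parameter $p$ exceeds this by $tz/(z+pq(1-z)^2)\le t$. By (A2),
$$j\le\xi_j+kt+1\le mq+kt-3 .$$
The mean of $c$ is $mq+kt-p\ge j+2$. By (A2) again, its modes are at least $j+1$. Hence $c_{j+1}\ge c_{j-1}>0$.

The second assertion follows by induction on $j$, from $R_0=0$ and $R_j=\zeta(\xi_j)(1+R_{j-1})$. If $\xi_j\le1$, use $R\le\zeta$. Otherwise, use $R_{j-1}\ge R(\xi_{j-1})\ge R(\xi_j-1)$ and the recurrence for $R(x)$. $\square$

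**Claim B.3.** *Let $X-1\le x\le X$ and $0\le j\le m$. If $\xi_{j+1}\le x+1$, then*
$$\log\frac{b_j}{b(x)}\le\frac{M(x)}{R'(x)}\big(R_j-R(x)\big).$$

*Proof.* Write $M,R,R'$ for the values at $x$. Put
$$\nu=x+1,\qquad \nu'=N-\nu,\qquad g=Nq-\nu\in[4,5],\qquad W=S-\frac{tg}2,\qquad v=\frac g{2W}\le\frac17 .$$
Then
$$p\nu=W(1-v),\qquad q\nu'=W(1+v),\qquad S=W(1+tv). \tag{2}$$

*Step 1: reduction by Jensen's inequality.* Let $U\sim\mathrm{Beta}(\nu,\nu')$. The variable $\eta=\log\frac{pU}{q(1-U)}$ has density
$$h(\eta)=(m+1)pq\,b(x)\frac{e^{\nu\eta}}{(p+qe^\eta)^N}.$$
Let $\mathbb E$ denote expectation under $h$, and $\mathbb E_+$ expectation given $\eta>0$. By (1), the integrals of $h/b(x)$ over $\mathbb R$ and over $(0,\infty)$ are $1/b(x)$ and $R+p$. Differentiating both in $x$ gives
$$\mathbb E\eta=-M,\qquad \bar\eta:=\mathbb E_+\eta=\frac{R'}{R+p}.$$

Define the odd functions
$$w=\tanh\frac\eta2,\qquad \phi=\log\frac{q+pe^\eta}{p+qe^\eta}=2\operatorname{artanh}(tw),\qquad \Delta=N(t\eta-\phi).$$
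Differentiation gives
$$\Delta'=\frac{4St\,w^2}{1-t^2w^2},\qquad V:=-\frac{h'}h=g+\frac{2Sw}{1-tw}. \tag{3}$$

Put $\kappa=k/(m+1)$ and $\Lambda=\tilde b_j/b_j$. If $k=0$, terms with a factor $\kappa$ are omitted. As before, let $A$ be $B$ plus an independent $\mathrm{Ber}(q)$. Let $\mathbb P_\eta$ multiply the odds of each of its summands by $e^\eta$.

Each summand contributes to $-\frac d{d\eta}\mathbb P_\eta(A\le j)$ its tilted variance times the tilted probability that the others sum to $j$. There are $m+1-k$ summands with parameter $q$ and $k$ with parameter $p$, so
$$-\frac d{d\eta}\mathbb P_\eta(A\le j)=\frac{b_j}{b(x)}\,h(\eta)\,e^{(j-x)\eta-k\phi}\big(1-\kappa+\kappa\Lambda e^{-\phi}\big).$$
By the weighted AM–GM inequality and $k+\kappa=\kappa N$, this is at least
$$\frac{b_j}{b(x)}\,h(\eta)\exp\big(\tau\eta+\kappa(\log\Lambda+\Delta)\big),\qquad\text{where }\tau=j-x-\kappa Nt .$$
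The left side integrates to $1$ over $\mathbb R$ and to $b_j(R_j+p)$ over $(0,\infty)$. Jensen's inequality therefore gives
$$\log\frac{b(x)}{b_j}\ge-\tau M+\kappa(\log\Lambda+\mathbb E\Delta),\qquad \log\frac{R_j+p}{R+p}\ge\tau\bar\eta+\kappa(\log\Lambda+\mathbb E_+\Delta).$$
Add $M/\bar\eta$ times the second inequality to the first. The terms in $\tau$ cancel, and $\log y\le y-1$ gives
$$\log\frac{b(x)}{b_j}+\frac M{R'}(R_j-R)\ge\kappa K,\qquad K:=\log\Lambda+\mathbb E\Delta+M\,\frac{\log\Lambda+\mathbb E_+\Delta}{\bar\eta}.$$
It remains to prove $K\ge0$ when $k\ge1$.

*Step 2: a bound on $\Lambda$.* Let $\rho=1/\zeta(x+1)=(q\nu'-q)/(p\nu)$. Log-concavity and the hypothesis give $c_j/c_{j-1}\ge b_{j+1}/b_j\ge\rho$, where the first ratio is infinite if $j=0$. Since $\Lambda=(pc_j+qc_{j-1})/(qc_j+pc_{j-1})$,
$$\log\Lambda\ge\phi(\log\rho)\ge2t\,\frac{\rho-1}{\rho+1}=\frac{2t(g-q)}{2W-q}\ge\frac{t(g-q)}W. \tag{4}$$

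*Step 3: the half-line term.* Let $\bar w=\mathbb E_+w$. We use integration by parts in the form $\mathbb E_+[\chi V]=\mathbb E_+[\chi']$, for two functions with $\chi(0)=0$.

First take $\chi=\eta$. Chebyshev's association inequality for increasing functions gives
$$1=\mathbb E_+[\eta V]\ge\bar\eta\,\mathbb E_+V\ge\bar\eta\,(g+2S\bar w).$$
Next take $\chi=2w(1-tw)$. Then
$$4S\,\mathbb E_+w^2=\mathbb E_+\big[(1-w^2)(1-2tw)-2gw(1-tw)\big]\ge1-(2g+3)\bar w .$$
On $(0,\infty)$ the function $w$ is concave and $\Delta'\ge4Stw^2$, so $\Delta\ge\frac43St\,\eta w^2$. Association now gives $\mathbb E_+\Delta\ge\frac43St\,\bar\eta\,\mathbb E_+w^2$. Combining these bounds with (4),
$$\frac{\log\Lambda+\mathbb E_+\Delta}{t\bar\eta}\ge\frac{g-q}W(g+2S\bar w)+\frac{1-(2g+3)\bar w}3\ge\frac13+2(g-q)v. \tag{5}$$
The last step uses $S\ge W$ and $2(g-q)\ge(2g+3)/3$.

*Step 4: the full-line terms.* Let $\theta=\log\frac{q\nu'}{p\nu}=2\operatorname{artanh}v$, and let $\psi$ be the digamma function. Then $M=\log(q/p)+\psi(\nu')-\psi(\nu)$. By Binet's formula, $\log y-\frac1{2y}-\psi(y)$ is decreasing. Since $\nu<\nu'$, we obtain, using (2),
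$$M\ge\theta+\frac1{2\nu}-\frac1{2\nu'}\ge\frac{g+t/2}W. \tag{6}$$

By (3), $\Delta'\le4Stw^2/(1-w^2)=2St(\cosh\eta-1)$. So the odd function $2St(\sinh\eta-\eta)-\Delta$ is nonnegative for $\eta>0$. Also $V(\eta)+V(-\eta)>0$, so $h(\eta)\le h(-\eta)$ for $\eta>0$. That odd function therefore has nonpositive mean, which says
$$-\mathbb E\Delta\le St\,\big(\mathbb Ee^{-\eta}-\mathbb Ee^{\eta}-2M\big).$$
The beta moments are $\mathbb Ee^{-\eta}=q\nu'/(p\nu-p)$ and $\mathbb Ee^\eta=p\nu/(q\nu'-q)$. They satisfy
$$\mathbb Ee^{-\eta}=e^\theta+\frac{\mathbb Ee^{-\eta}}\nu,\qquad \mathbb Ee^\eta=e^{-\theta}+\frac{\mathbb Ee^\eta}{\nu'}.$$
With the first bound in (6), this yields
$$-\frac Wt\,\mathbb E\Delta\le2WS(\sinh\theta-\theta)+\frac{WS(g+p)}{\nu(p\nu-p)}+\frac{WS(g-q)}{\nu'(q\nu'-q)} .$$

We bound the three terms using (2), $v\le1/7$ and $1/W\le v/2$.

- Since $2(\sinh\theta-\theta)\le4v^3\big(\frac1{1-v^2}-\frac13\big)\le\frac{11}4v^3$, the first is at most $\frac{11}{16}(1+v)g^2v\le0.8\,g^2v$.
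- The second is at most $p(g+p)\frac{1+v}{(1-v)(1-3v/2)}\le p(g+p)(1+5v)$. The last inequality is equivalent to $3-22v+15v^2\ge0$, which holds for $v\le1/7$.
- The third equals $q(g-q)\frac{1+tv}{(1+v)(1+v-q/W)}$, which is at most $q(g-q)$.

Hence
$$-\frac Wt\,\mathbb E\Delta\le0.8\,g^2v+p(g+p)(1+5v)+q(g-q). \tag{7}$$

*Step 5: conclusion.* By (4)–(7),
$$\begin{aligned}\frac WtK&\ge(g-q)+\Big(g+\frac t2\Big)\Big(\frac13+2(g-q)v\Big)-0.8\,g^2v-p(g+p)(1+5v)-q(g-q)\\&=\frac{g+t/2}3-p+v\big[\,1.2g^2-4g-5+q(g+9-3q)\,\big]\\&\ge\frac12-1.8\,v>0 .\qquad\square\end{aligned}$$

**Claim B.4.** *For all $0\le k\le m$, all integers $j$ and all $x_0\in[0,x_*]$,*
$$F_k(j)-\gamma(x_0)F_k(j-1)\le F(x_0)-\gamma(x_0)F(x_0-1).$$

*Proof.* Write $\gamma=\gamma(x_0)$ and
$$H(x)=F(x)-\gamma F(x-1)=b(x)\big(1-(\gamma-1)R(x)\big).$$
By Claim B.1, $x_0$ maximizes $H$ on $[0,X]$.

Choose $j$ maximizing the left side of the claim. We may take $0\le j\le m$, and the maximum $b_j(1-(\gamma-1)R_j)$ is at least $b_0>0$. Comparison with $j-1$ gives $b_j\ge\gamma b_{j-1}$. Thus $\zeta(\xi_j)\le1/\gamma\le\zeta(x_0+1)$, so $\xi_j\le X$.

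*Case 1: $R_j\le R(X)$.* Choose $x\in[0,X]$ with $R(x)=R_j$. Claim B.2 gives $\xi_j\le x$. Let $l\ge0$ be the integer with $x+l\in(X-1,X]$. Applying Claim B.2 repeatedly gives $\xi_{j+i}\le x+i$ for $0\le i\le l+1$. The recurrences for the masses and for $R$ then give
$$\frac{b_j}{b(x)}\le\frac{b_{j+l}}{b(x+l)},\qquad R_{j+l}\le R(x+l).$$
Claim B.3 at $(j+l,x+l)$ shows that $b_{j+l}\le b(x+l)$. Hence $b_j\le b(x)$, and the maximum is at most $H(x)\le H(x_0)$.

*Case 2: $R_j>R(X)$.* Claim B.2 gives $\xi_{j+1}\le X+1$, so Claim B.3 applies with $x=X$. With $M,R,R'$ evaluated at $X$, the maximum is at most the value at $y=R_j$ of
$$b(X)\,e^{(y-R)M/R'}\big(1-(\gamma-1)y\big).$$
The derivative in $y$ has the sign of $1-(\gamma-1)(y+R'/M)$. This is nonpositive for $y\ge R$, because $\gamma\ge\gamma(X)$. So the maximum is at most $H(X)\le H(x_0)$. $\square$

**Proof of Theorem 2 and of Theorem 1(a), (b).** The Boolean protocol is the case $r=1$ with inputs restricted to $\{0,1\}$. The bound $f_{r\log(p/q),0}$ holds already before shuffling. Fix $x_0\in[0,x_*]$ and write $\epsilon=\epsilon_{x_0}$. We prove $(\epsilon,\delta_{x_0})$-DP.

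Condition on the encodings, using the same encodings of the unchanged users under both datasets. A bound for each fixed encoding averages to the same bound overall. So it suffices to bound
$$\mathbb P(B+Z\in E)-e^\epsilon\,\mathbb P(B+Z'\in E),$$
where $Z,Z'$ are the reported sums for two fixed $r$-bit strings.

Complementing all bits if necessary, assume the first string has no more ones than the second. By (A1), the best event has the form $E=(-\infty,j]$. Also $Y\le Z$ and $Z'\le Y'$ stochastically. The quantity is therefore at most
$$\sum_{i=0}^r\omega_iF_k(j-i),\qquad \omega_i=\mathbb P(Y=i)-e^\epsilon\,\mathbb P(Y'=i). \tag{8}$$

We extend $F$ by a recursion like the one used for canonical noise by Awan & Vadhan (2023). For $u\ge0$, let
$$\Gamma(u)=\min_{0\le x\le x_*}\big\{F(x)+\gamma(x)\big(u-F(x-1)\big)\big\}.$$
This function is strictly increasing. Claim B.1 gives $\Gamma(F(x-1))=F(x)$ on $[0,x_*]$, and Claim B.4 gives
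$$F_k(j)\le\Gamma(F_k(j-1))\qquad\text{for all }j. \tag{9}$$

Set $G(x)=F(x)$ for $x<0$ and $G(x)=\Gamma(G(x-1))$ for $x\ge0$. Then $G$ is continuous and increases from $0$ to $\infty$ on $[-1,\infty)$. For $x\ge0$ it satisfies $G'(x)=\gamma(\min\{x,x_*\})\,G'(x-1)$. Moreover, $G=F$ and $G'=F'$ on $(-\infty,x_*]$.

The ratio $G'(x-1)/G'(x)$ is nondecreasing and less than one on $[-1,\infty)$. The second property gives $\epsilon\ge0$. By the first, the weights $i\mapsto\mathbb P(Y'=i)\,G'(x-i)$ increase in likelihood ratio order as $x$ grows. The quotient $\mathbb EG'(x-Y)/\mathbb EG'(x-Y')$ is the average, under these weights, of the decreasing sequence $\mathbb P(Y=i)/\mathbb P(Y'=i)$. So it is nonincreasing in $x$, and it equals $e^\epsilon$ at $x_0$. It follows that
$$\max_{x\in\mathbb R}\sum_i\omega_iG(x-i)=\sum_i\omega_iG(x_0-i)=\delta_{x_0}. \tag{10}$$

There is an index $i_0$ with $\omega_i\ge0$ for $i\le i_0$ and $\omega_i\le0$ for $i>i_0$. Choose $x\ge i_0-1$ with $G(x-i_0)=F_k(j-i_0)$.

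For $i\le i_0$, iterating (9) gives $F_k(j-i)\le G(x-i)$. For $i>i_0$, we have $F_k(j-i)\ge G(x-i)$. Indeed, otherwise $x-i>-1$, and iterating (9) would give $F_k(j-i_0)<G(x-i_0)$. Thus (8) is at most (10), which proves the privacy guarantee.

By (10), each point $(\alpha_x,\beta_x)$ with $0\le x\le x_*$ lies on or above every line $1-\delta_{x_0}-e^{\epsilon_{x_0}}\alpha$, with equality for $x_0=x$. It also satisfies $1-\beta_x\le(p/q)^r\alpha_x$. By (A4), $F(x)\le1/2$, so $\alpha_x\le\beta_x$. The point therefore lies on or above the reflections of all these lines as well. Hence $f(\alpha_x)=\beta_x$.

Finally, take the datasets $(1,0,\dots,0)$ and $(0,\dots,0)$, and reject the first when the count is at most $j$. This test has errors exactly $(\alpha_j,\beta_j)$. So $f^*(\alpha_j)\le\beta_j$ and $\delta^*(\epsilon_j)\ge\delta_j$, matching the guarantee. $\square$

**Proof of Theorem 1(c).** We have $f\le f^*\le T_0$. Put
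$$J=\lfloor nq-6\rfloor,\qquad s_j=\mathbb P(\mathrm{Bin}(n,q)=j),\qquad \ell_j=\frac{nq^2+tj}{\sigma^2}.$$
The edges of $T_0$ satisfy $\beta_{j-1}-\beta_j=s_j$ and $\alpha_j-\alpha_{j-1}=s_j\ell_j$. For $0\le j\le J$, the line of slope $-e^{\epsilon_j}$ through the vertex $(\alpha_j,\beta_j)$ lies below $f$. It therefore supports $T_0$, and
$$\ell_j\le e^{-\epsilon_j}\le\ell_{j+1}. \tag{11}$$

We use (A4) and the inequality $nq^2+ti\ge pi$ for $i\le nq$. On $[\alpha_{j-1},\alpha_j]$, the gap between $T_0$ and this line is at most
$$s_j\Big(1-\frac{\ell_j}{\ell_{j+1}}\Big)\le\frac{t\,s_j}{p(j+1)}=\frac{t\,\mathbb P(\mathrm{Bin}(n+1,q)=j+1)}{(n+1)pq}\le\frac t{\sigma^3}.$$
These intervals cover $[0,\alpha_J]$.

Since $J+7>nq$, (A4) gives $\alpha_{J+8}\ge F(J+7)\ge1/2$. Also $pJ\ge\sigma^2-7\ge0.65\,\sigma^2$. On $[\alpha_J,\alpha_{J+8}]$, the gap to the line through vertex $J$ is therefore at most
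$$\sum_{i=1}^8s_{J+i}\Big(\frac{\ell_{J+i}}{\ell_J}-1\Big)\le\frac{0.63}\sigma\cdot\frac{36t}{pJ}\le\frac{35t}{\sigma^3}=:d .$$
This proves the bound on $[0,1/2]$.

For $\alpha>1/2$, let $\beta=f^*(\alpha)$. We may assume $\beta>d$. By symmetry, $f^*(\beta)=\alpha$, and $f^*$ has slope at most $-1$ to the left of $\beta$. Hence $f(\beta-d)\ge f^*(\beta-d)-d\ge\alpha$. The symmetry of $f$ gives $f(\alpha)\ge\beta-d$. $\square$

**Proof of Corollary 3.2.** Theorem 1(a) gives $\epsilon^*\le\hat\epsilon$. If $\delta\ge\delta_J$, then (11) gives $e^{-\hat\epsilon}\ge\ell_J\ge1-7t/\sigma^2$, which suffices.

Otherwise, set $\delta_{-1}=0$ and $\epsilon_{-1}=\log(p/q)=-\log\ell_0$, and choose $0\le j\le J$ with $\delta_{j-1}\le\delta<\delta_j$. Theorem 1 gives $\epsilon_j<\epsilon^*\le\hat\epsilon\le\epsilon_{j-1}$. By (11), $e^{-\epsilon^*}-e^{-\hat\epsilon}\le2t/\sigma^2$. $\square$

**Proof of Proposition 3.3.** Take $k=1$, so that $c$ is the mass function of $\mathrm{Bin}(m-1,q)$. Then $F_1(i+1)-F_0(i)=q(c_{i+1}+c_i)$ for all $i$. By (A1) and $p>q$,
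$$\frac{c_{j+1}+c_j}{c_j+c_{j-1}}>\frac{pc_{j+1}+qc_j}{pc_j+qc_{j-1}}=\frac{b(j+1)}{b(j)} .$$
So the point $(F_1(j),F_1(j+1))$ lies strictly above the line through $(F_0(j-1),F_0(j))$ and $(F_0(j),F_0(j+1))$.

The map $(u,u')\mapsto(pu+qu',\,1-qu-pu')$ converts such points into the errors of the corresponding threshold tests. Hence, when exactly one other user holds a one, some test lies strictly below the line through $(\alpha_j,\beta_j)$ and $(\alpha_{j+1},\beta_{j+1})$. If the convex function $f^*\le T_0$ touched the interior of that edge, it would lie on or above the whole line. This is a contradiction. $\square$

## C Comparison with Earlier Bounds

**The curve of Chen & Long.** Their curve has type II error $\beta_j=1-F_\lambda(j)$ at type I error $F_\lambda(j-1)$. Ours has the same type II error at
$$\alpha_j=F_\lambda(j)-t\,b(j)>F_\lambda(j-1),$$
because $s_j\ge p\,b(j)>t\,b(j)$. Our guarantee is therefore strictly stronger at these points, for $1\le j\le\lambda/2-6$.

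Their curve is not valid for all $\alpha$. Take the all-zero dataset as the null hypothesis, and reject unless the count is zero. For fixed $\lambda$ and $n\to\infty$, the errors $(1-p^n,\;qp^{n-1})$ tend to $(1-e^{-\lambda/2},\,0)$. Since $F_\lambda$ tends to a Poisson distribution function, their lower bound at this type I error stays bounded away from zero.

**Clone bounds.** For this protocol, the reduction of Feldman et al. (2023) reveals the number $C\sim\mathrm{Bin}(n-1,2q)$ of other users who sent uniform bits. It leaves only $\mathrm{Bin}(C,1/2)$ as their noise. As $\lambda\to\infty$, the total variation distance of the resulting pair is
$$t\,\mathbb E\Big[2^{-C}\binom C{\lfloor C/2\rfloor}\Big]\sim\frac t{\sqrt{\pi nq}} .$$
No bound derived from that pair can certify a smaller advantage $\max_\alpha(1-\alpha-f(\alpha))$.

By the proof of Theorem 1(c), the optimal advantage and the one we certify are both
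$$t\max_{j}\mathbb P(\mathrm{Bin}(n-1,q)=j)+O(t\sigma^{-3})\sim\frac t{\sqrt{2\pi npq}} .$$
The clone bound is thus too large by a factor $\sqrt{2p}$, which for fixed $q$ is an error of order $\sigma^{-1}$. When $q\to0$ and $\lambda\to\infty$, Theorem 1 certifies the same advantage with asymptotically half the noise variance.
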